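# Plug-in Estimation Beyond VAMP: The Free-Energy Barrier Is the Exact Query Exponent for Hierarchical Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-in methods estimate a vector $x\in\mathbb R^N$ from measurements $Ax+w$ while using its prior only through a denoiser. The state evolution of Vector Approximate Message Passing (VAMP) predicts the error of one such method, and it can stall at a local minimum of the replica potential. We ask how many denoiser calls it takes to do better. For every continuous denoising error curve satisfying a strict monotonicity condition, we construct a random hierarchical prior with that curve. The curves of all non-Gaussian i.i.d. priors of finite variance qualify. Take Gaussian noise and any matrices, chosen independently of the prior, with bounded norm and a limiting spectrum. On our prior, reaching a lower minimum behind a barrier of height $\Delta$ is impossible with $e^{cN}$ calls if $c<\Delta$, and a beam search does it if $c>\Delta$. The lower bound is unconditional. It allows adaptive calls, unlimited computation, exact samples from the denoising posterior, and the posterior mean to precision $e^{-o(N)}$.

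## 1 Introduction

Many problems in imaging and statistics call for recovering a vector $x^0\in\mathbb R^N$ from

$$y=Ax^0+w,\qquad w\sim\mathcal N(0,\gamma_w^{-1}I),\tag{1}$$

with $A$ known. Often the best available description of $x^0$ is a program that removes Gaussian noise from similar signals. *Plug-in* methods alternate calls to such a denoiser with linear algebra involving $A$ [2, 3].

Approximate message passing methods are distinguished by a scalar *state evolution* (SE) that predicts their error. Berthier, Montanari and Nguyen [4] proved an SE for non-separable denoisers and Gaussian $A$. Fletcher, Rangan, Sarkar and Schniter [1] gave one for *vector AMP* (VAMP) [5, 6], with non-separable Lipschitz denoisers and right rotationally invariant $A$. For a minimum mean squared error (MMSE) denoiser, their prediction depends only on the spectrum of $A$ and the error curve of the denoiser.

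The predicted error need not be optimal. The SE descends the replica potential [7, 8] and stops at its first stationary point, even when a lower minimum lies behind a barrier. Such barriers are widely believed to cause computational hardness [9]. Rigorous evidence, in this and related models, concerns restricted methods: first-order iterations [10], low-degree polynomials [11] and local Markov chains [12].

Less is known about general algorithms equipped with a denoiser. Gupta et al. [13] showed that posterior sampling is hard under cryptographic assumptions, and Bruna and Han [14] derived hardness from that of Ising models. Xun and Price [15] used random codebooks to prove polynomial query lower bounds for sampling the prior from approximate scores. These results neither locate the VAMP error nor give an exact exponent.

This paper shows that the barrier height can be exactly the exponent of the number of denoiser calls. For each continuous error curve satisfying Assumption 1 below, we construct a random non-separable prior with that curve, on which VAMP follows its SE. On this prior, an algorithm with $e^{cN}$ calls can cross the barriers lower than $c$, and no algorithm can cross a higher one. Improving on the prediction of [1] from the error curve alone therefore costs at least the barrier exponent. The matching upper bound is proved for our prior only.

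The prior is a random tree code, as in Derrida's generalized random energy model [16]. Error curves of such codes with finitely many levels were studied in [17, 18]. Lower bounds for searching a tree one node at a time are known for sequential decoding [19, 20] and for the continuous random energy model [21], and our algorithm is a form of the M-algorithm [22]. The new difficulty is that a single denoiser call examines every leaf of the tree. We show that this global view does not lower the exponent.

The proofs are in the appendices of the Supplementary Material.

## 2 Review of Vector AMP

For a prior $\pi$ on $\mathbb R^N$, define the *denoising posterior*

$$\pi(dx\mid r,\gamma)\propto e^{-\gamma\|x-r\|^2/2}\,\pi(dx).$$

Its mean $g_1(r,\gamma)$ is the MMSE denoiser. The *error curve* $\mathcal E_1(\gamma)$ is the limiting squared error per component of $g_1$ at the input $r=x^0+\mathcal N(0,I/\gamma)$. We describe it through the *extrinsic variance* $V$, and define the *extrinsic estimate* $h$:

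$$\mathcal E_1(\gamma)=\frac{V(\gamma)}{1+\gamma V(\gamma)},\qquad h(r,\gamma)=(1+\gamma V(\gamma))\,g_1(r,\gamma)-\gamma V(\gamma)\,r .\tag{2}$$

Let $\Lambda=\gamma_wA^{\mathsf T}A$, and let the random variable $\lambda$ follow its limiting eigenvalue distribution. The linear MMSE estimate for the prior $\mathcal N(q,vI)$, its error, and its extrinsic precision are

$$g_2(q,v)=(I+v\Lambda)^{-1}(q+v\gamma_wA^{\mathsf T}y),\qquad \mathcal E_2(v)=\mathbb E\frac{v}{1+\lambda v},\qquad \Gamma(v)=\frac1{\mathcal E_2(v)}-\frac1v .$$

We use VAMP with its scalar coefficients set to their SE values. Starting from $q_0=0$ and $\gamma_0=0$, it iterates

$$\begin{aligned}\gamma_{k+1}&=\Gamma(V(\gamma_k)),& \hat x_{2k}&=g_2(q_k,V(\gamma_k)),\\ r_{k+1}&=\hat x_{2k}+\frac{\hat x_{2k}-q_k}{\gamma_{k+1}V(\gamma_k)},& q_{k+1}&=h(r_{k+1},\gamma_{k+1}).\end{aligned}\tag{3}$$

The first equation is the SE. It predicts the error $\mathcal E_1(\gamma_k)$ for $g_1(r_k,\gamma_k)$. Both $\Gamma$ and $V$ are non-increasing, so for continuous $V$ the sequence $\gamma_k$ increases to the smallest fixed point of $\Gamma\circ V$. At any fixed point $t$ we have $\mathcal E_2(V(t))=\mathcal E_1(t)$.

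The *replica potential* is $\Psi(t)=R(t)+J(V(t))$, where $J(v)=\frac12\mathbb E\log(1+\lambda v)$ and

$$R(t)=\frac12\int_0^t\mathcal E_1(s)\,ds-\frac12\log(1+tV(t))=\frac12\int_0^t\frac{s}{1+sV(s)}\,(-dV(s)).\tag{4}$$

Its minimum is the replica prediction for the mutual information per component [7, 8]. We will not assume that prediction. Since $2J'(v)=\Gamma(v)/(1+v\Gamma(v))$,

$$d\Psi(t)=\frac12\left[\frac{t}{1+tV(t)}-\frac{\Gamma(V(t))}{1+\Gamma(V(t))V(t)}\right](-dV(t)).\tag{5}$$

Thus $\Psi$ falls where $\Gamma(V(t))>t$ and rises where $\Gamma(V(t))<t$. The *barrier* on the way to $t$ is

$$\Delta(t)=\max_{0\le s\le s'\le t}\,[\Psi(s')-\Psi(s)].$$

## 3 Black-Box Access to Non-Separable Denoisers

We first specify the competing algorithms. Fix a precision $\sigma_N\to0$ with $\log(1/\sigma_N)=o(N)$.

**Definition 1.** A *call* at $(r,\gamma)$, where $\|r\|\le e^N$ and $\gamma\ge0$, returns:

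- an exact, fresh sample from $\pi(\cdot\mid r,\gamma)$;
- $g_1(r,\gamma)$ and its Jacobian in $r$, with independent $\mathcal N(0,\sigma_N^2)$ noise added to each entry.

A *plug-in algorithm* knows $A$, $y$, $\gamma_w$ and $V$, and learns about the realized prior only through calls. It may be randomized and adaptive, and its computation is unrestricted.

The answers are accurate at every admissible input, including inputs far from the noisy signal distribution.

**Assumption 1.** The function $V:[0,\infty)\to(0,\infty)$ is continuous and strictly decreasing.

**General priors.** In any dimension $n$, the MMSE per component satisfies

$$-\mathcal E_1'=n^{-1}\mathbb E\operatorname{tr}\big[\operatorname{Cov}(x\mid r)^2\big]\ge\mathcal E_1^2$$

(see [23, 24]). This says that $V$ is non-increasing. For positive error curves, Assumption 1 excludes only jumps and flat stretches of $V$.

**Separable and group priors.** Suppose $x^0$ consists of i.i.d. groups of fixed size and finite variance. The error curve is that of one group, and is continuous. Equality in the last display forces a constant scalar posterior covariance, and hence an isotropic Gaussian prior. All other priors of this kind satisfy Assumption 1.

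**Hierarchical priors.** Given $V$ and an integer $L$, put

$$t_l=\frac l{\sqrt L},\qquad v_l=V(t_l),\qquad d_l=v_{l-1}-v_l,\qquad B_l=\left(\frac{1+t_lv_{l-1}}{1+t_lv_l}\right)^{N/2}.$$

Let $L=L_N\to\infty$ so slowly that $L\le\log N$ and $v_L,d_1,\dots,d_L\ge1/\log N$.

**Definition 2.** Grow a random tree $\mathcal T$ of points in $\mathbb R^N$, with root $0$ at level $0$. For $l=1,\dots,L$, each node $a$ at level $l-1$ independently has a Poisson$(B_l)$ number of children, drawn independently from $\mathcal N(a,d_lI)$. The nodes at level $L$ are the *leaves*. The *hierarchical prior* is the uniform mixture of $\mathcal N(b,v_LI)$ over the leaves $b$. If there are none, it is $\mathcal N(0,v_0I)$.

## 4 Large System Limit Analysis

### 4.1 System Model

Fix $V$ satisfying Assumption 1 and $\gamma_w\in(0,\infty)$. For each $N$, draw the hierarchical prior, draw $x^0$ from it, and observe (1). The algorithm may know the law of the tree.

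As in [1], we take $A$ square without loss of generality. We assume that $A$ is deterministic, that $\|\Lambda\|\le\lambda_{\max}$ for a constant $\lambda_{\max}$, and that the eigenvalue distribution of $\Lambda$ converges to the law of $\lambda$, with $\mathbb E\lambda>0$. Conditioning on $A$ then covers the rotationally invariant matrices of [1]. Since $0<\Gamma\le\lambda_{\max}$, the potential strictly decreases near $0$ and strictly increases beyond $\lambda_{\max}$.

The *error* of $\hat x$ is $\|\hat x-x^0\|^2/N$. Probabilities include the draw of the tree, and *w.h.p.* means with probability tending to one.

### 4.2 The Query Exponent

The first theorem shows that the construction has the intended behavior.

**Theorem 1.** In the above model, the following limits hold in probability.

(a) For each $\gamma>0$, the error of $g_1(x^0+\mathcal N(0,I/\gamma),\gamma)$ tends to $\mathcal E_1(\gamma)$ in (2).

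(b) For each $k\ge1$, the error of the VAMP estimate $g_1(r_k,\gamma_k)$ in (3) tends to $\mathcal E_1(\gamma_k)$. This remains true with the noise of Definition 1.

*Proof.* See Appendix C. ∎

We prove this directly, since we do not claim that $g_1$ is uniformly Lipschitz in the sense of [1]. The main result follows.

**Theorem 2.** In the above model, let $t\in(0,\infty]$ and suppose that $\Psi$ has a unique minimizer $t^*$ on $[0,t]$. Put $E^*=\mathcal E_2(V(t^*))$ and fix $\varepsilon>0$.

(a) If $t<\infty$ and $c<\Delta(t)$, every plug-in algorithm with at most $e^{cN}$ calls has error at least $E^*-\varepsilon$ w.h.p. If $t=\infty$, this error bound holds for every estimator, even one that knows the tree.

(b) If $c>\Delta(t^*)$, there is a plug-in algorithm with at most $e^{cN}$ calls, and polynomial work per call, whose error is at most $E^*+\varepsilon$ w.h.p.

*Proof.* See Appendices D and E. ∎

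So $E^*$ is the optimal error for every budget exponent $c$ between $\Delta(t^*)$ and $\Delta(t)$. If the SE has finitely many fixed points, with distinct values of $\Psi$, the theorem determines the optimal error for all but finitely many $c>0$. The usual hard phase is the following case.

**Corollary 1.** Suppose that the SE has exactly three fixed points $t_{\rm V}<t_{\rm U}<t_{\rm B}$, with $\Psi(t_{\rm B})<\Psi(t_{\rm V})<\Psi(t_{\rm U})$. Let

$$\Delta=\Psi(t_{\rm U})-\Psi(t_{\rm V}).$$

VAMP comes within any $\varepsilon$ of the error $\mathcal E_1(t_{\rm V})$ in a bounded number of calls. For $c<\Delta$, no plug-in algorithm with $e^{cN}$ calls improves on this error by a constant. For $c>\Delta$, one comes within any $\varepsilon$ of $\mathcal E_1(t_{\rm B})$, the best error of any estimator.

*Proof.* By (5), $\Psi$ is monotone between consecutive fixed points. Apply Theorem 1, and Theorem 2 with $t=t_{\rm U}$ and $t=\infty$. ∎

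The prior does not depend on $A$, and only the spectrum of $A$ enters the result. No choice of singular vectors made independently of the tree changes the exponent.

The method in part (b) uses the residual statistic

$$\chi(q,v)=(y-Aq)^{\mathsf T}(vAA^{\mathsf T}+\gamma_w^{-1}I)^{-1}(y-Aq).$$

**Algorithm 1 (plug-in beam search).** Fix a large integer $n$. Put $s_k=kt^*/n$, $u_k=V(s_k)$ and $\rho_k=\frac12\log\frac{1+s_ku_{k-1}}{1+s_ku_k}$.

1. Set $\mathcal L_0=\{0\}$.
2. For $k=1,\dots,n$ and each $q\in\mathcal L_{k-1}$, repeat $\lceil e^{N(\rho_k+1/n^2)}\rceil$ times:
   - Draw $r\sim\mathcal N(q,(u_{k-1}+1/s_k)I)$, discarding it if $\|r\|>e^N$.
   - Compute $q'=h(r,s_k)$ with one call.
   - Add $q'$ to $\mathcal L_k$ if $\|q'\|\le N$ and $\chi(q',u_k)\le N(1+1/n)$.
3. Return $g_2(q,u_n)$ for any $q\in\mathcal L_n$. Return $0$ if the list is empty or the budget runs out.

## 5 Numerical Example

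Let $V(t)=9.009/(8.1+t^2)$. Take $N/2$ orthonormal measurements with $\gamma_w=200$, so that $\Gamma(v)=100/(1+100v)$. The fixed-point equation is $(t-1)(t-9)(t-90)=0$, and evaluating (4) gives the following values.

| Fixed point $t$ | $\mathcal E_1(t)$ | $\Psi(t)-\Psi(1)$ |
|---|---|---|
| $1$ (VAMP) | $99/199$ | $0$ |
| $9$ (top of the barrier) | $0.0529$ | $0.0854$ |
| $90$ (optimal) | $1/990$ | $-0.0587$ |

As $N\to\infty$, a budget of $e^{0.085N}$ calls gives no improvement over VAMP. A budget of $e^{0.086N}$ calls lowers the error by about 27 dB.

## 6 Conclusions

For every error curve satisfying Assumption 1, there is a random prior on which the replica barrier is the exact exponent for improving on plug-in VAMP. The result counts calls to a denoiser that we do not claim is efficiently computable. Three questions remain open here: whether another prior with the same curve can be harder, whether the lower bound survives infinite-precision posterior means, and whether it can hold with a uniformly Lipschitz MMSE denoiser.

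# Supplementary Material

## A Preliminary Results

Throughout, $N$ is large and $c'$ denotes a positive constant that may change from line to line. Terms $o(N)$ in exponents are uniform over levels and calls. We write $u\approx u'$ if $\|u-u'\|/\sqrt N\to0$ in probability. We use standard Gaussian and spherical concentration, Anderson's inequality, and the formula $(2\pi eD)^{N/2}e^{O(\log N)}$ for the volume of a ball of radius $\sqrt{ND}$.

Put $\ell(t)=\lfloor t\sqrt L\rfloor$, $\Psi_l=\Psi(t_l)$ and $B_{i,l}=B_{i+1}\cdots B_l$. We have

$$\frac1N\log B_l=\frac12\int_{v_l}^{v_{l-1}}\frac{t_l}{1+t_lv}\,dv,$$

and $s/(1+sv)$ is increasing and 1-Lipschitz in $s$. With (4) and the choice of $L$, this gives

$$B_l\ge e^{\sqrt N},\qquad B_{0,L}\le(1+v_0\sqrt L)^{N/2},\qquad \Big|\frac1N\log B_{0,l}-R(t_l)\Big|\le\frac{v_0}{2\sqrt L}.\tag{6}$$

**The planted model.** We use the spine decomposition of [25]. Let $\xi_1,\dots,\xi_{L+1}$ be independent standard Gaussian vectors. Define the *spine* $a_0,\dots,a_L$ and the signal by

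$$a_0=0,\qquad a_l=a_{l-1}+\sqrt{d_l}\,\xi_l,\qquad x^0=a_L+\sqrt{v_L}\,\xi_{L+1}.$$

An *ordinary tree* at a node of level $l$ is grown from it down to level $L$ by the rule of Definition 2. Attach an independent ordinary tree $\mathcal T_l$ at each $a_l$. Joined along the spine, these form $\mathcal T$. The *pruned tree* is

$$\mathcal T^m=\mathcal T_0\cup\dots\cup\mathcal T_m .$$

It is $\mathcal T$ without the subtree of $a_{m+1}$, and $\mathcal T^L=\mathcal T$. An observer of these trees is not told which path is the spine.

The Mecke formula [26, Chapter 4] states that a Poisson process $\Pi$ of intensity $\mu$ satisfies

$$\mathbb E\sum_{b\in\Pi}F(b,\Pi)=\int\mathbb EF(b,\Pi\cup\{b\})\,\mu(db)\qquad(F\ge0).$$

Applied repeatedly, it evaluates an expected sum over tuples of nodes. One integrates over the paths to those nodes, and attaches an independent ordinary tree at every node of the paths. In particular, if $\mathcal U$ is an ordinary tree at $a_j$,

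$$\mathbb E[F(\mathcal T_j\cup\dots\cup\mathcal T_m,a_m)\mid a_j]=B_{j,m}^{-1}\,\mathbb E\sum_{b\in\mathcal U\text{ at level }m}F(\mathcal U,b).\tag{7}$$

Take $j=0$ and $m=L$. The planted law then has density $\#\{\text{leaves}\}/B_{0,L}$ with respect to the model of Section 4.1. This density has variance $\sum_{l\ge1}1/B_{0,l}\to0$, so the two laws are $o(1)$ apart in total variation. Under both, $x^0$ given $\mathcal T$ follows the hierarchical prior. We work with the planted law from now on. By (6) and a union bound, w.h.p. all leaves have norm at most $N$.

**Likelihoods.** Given the spine up to $a_l=b$, the density of $y$ is

$$p(y\mid b)=(\gamma_w/2\pi)^{N/2}\det(I+v_l\Lambda)^{-1/2}e^{-\chi(b,v_l)/2}.$$

Each $\chi(a_l,v_l)$ is $\chi^2_N$ distributed. For $0<\delta\le1$, the event

$$\mathcal G_\delta=\{|\chi(a_l,v_l)-N|\le\delta N\text{ for all }l\}$$

therefore fails with probability at most $2(L+1)e^{-\delta^2N/8}$. On this event,

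$$\Big|\log p(y\mid a_l)-\frac N2\log\frac{\gamma_w}{2\pi e}+NJ(v_l)\Big|\le\frac{\delta N}2+o(N).\tag{8}$$

Finally, for $i\le l$, Gaussian convolution gives

$$\mathbb E\Big[\sum_{b\in\mathcal T_i\text{ at level }l}p(y\mid b)\ \Big|\ \text{spine},y\Big]=B_{i,l}\,p(y\mid a_i).\tag{9}$$

## B A General Selection Bound

The following result limits what can be done with complete knowledge of a pruned tree. We apply it to calls, to estimates and to list members.

**Theorem 3.** Let $j\le m\le L$. Let $f_q$, $q\in\mathcal Q$, be $[0,1]$-valued functions of the spine, $x^0$ and $y$, with $\log|\mathcal Q|=O(N^2)$. Suppose that

$$\mathbb E[f_q\mid a_0,\dots,a_i,y]\le\beta_i\qquad(j\le i\le m)$$

for all $q$ and all values of the conditioning variables. If $\hat q\in\mathcal Q$ is computed from $y$, $\mathcal T^m$ and independent randomness, then

$$\mathbb E[f_{\hat q}\mathbf 1_{\mathcal G_\delta}]\le e^{\delta N+o(N)}\max_{j\le i\le m}\beta_i\,e^{-N(\Psi_i-\Psi_j)}.\tag{10}$$

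This also holds for $A=0$. In that case $\Psi=R$, and both the indicator and the factor $e^{\delta N}$ can be omitted.

*Proof.* Condition on $a_0,\dots,a_j$, on $\mathcal T_0,\dots,\mathcal T_{j-1}$ and on the independent randomness. Given $(a_0,\dots,a_m,y)$, the rest of the spine and $x^0$ are independent of $\mathcal T^m$. We may thus replace $f_q\mathbf 1_{\mathcal G_\delta}$ by its conditional expectation $\bar f_q$ given these variables. By (7),

$$\mathbb E\bar f_{\hat q}\le\int p(y\mid a_j)\,\mathbb E\max_qY_q\,dy,\qquad Y_q=B_{j,m}^{-1}\sum_{b\in\mathcal U\text{ at level }m}\frac{p(y\mid b)}{p(y\mid a_j)}\,\bar f_q(b,y).$$

Here $\mathcal U$ is an ordinary tree at $a_j$, and $\bar f_q(b,y)$ is evaluated on the path to $b$.

Fix $y$, $q$ and any path from $a_j$ to a point $b_i$ at level $i\in[j,m]$. By Bayes' rule, an ordinary tree attached at $b_i$ contributes to $Y_q$, in expectation,

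$$B_{j,i}^{-1}\,\frac{p(y\mid b_i)}{p(y\mid a_j)}\,\mathbb E[f_q\mathbf 1_{\mathcal G_\delta}\mid\text{the spine starts with this path},\ y].$$

For $i=m$ this is the term of $b_m$ itself. The expression vanishes unless (8) holds at both $a_j$ and $b_i$. By (6), it is at most a number $M$ of the form of the right side of (10).

We now bound moments in the manner of [27]. Write $Y_q^{k+1}$ as a sum over $k$-tuples of nodes, multiplied by $Y_q$. The paths of a tuple contain at most $k(L+1)$ nodes. In the Mecke formula, each of these contributes at most $M$ to the expectation of the last factor. Hence

$$\mathbb EY_q\le M,\qquad \mathbb EY_q^{k+1}\le k(L+1)M\,\mathbb EY_q^k .$$

It follows that $\mathbb E\max_qY_q\le|\mathcal Q|^{1/k}k(L+1)M$. Taking $k=N^2$ proves (10). When $A=0$ the likelihood ratios equal one, so $\mathcal G_\delta$ is not needed. ∎

**Lemma 1.** Let $m=\ell(s)$ for a fixed $s>0$, or let $m=L$ and $s=\infty$. Let $t'$ be the largest minimizer of $\Psi$ on $[0,s]$, and put $E'=\mathcal E_2(V(t'))$. Every estimate computed from $y$, $\mathcal T^m$ and independent randomness has error at least $E'-\varepsilon$ w.h.p.

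*Proof.* Let $\mathcal Q$ be a 1-net of the ball of radius $N$, and let $\hat q$ be the net point nearest the estimate. Put

$$f_q=\mathbf 1\{\|q-x^0\|^2\le N(E'-\varepsilon/2)\}.$$

Since $\|x^0\|\le N/2$ w.h.p., it suffices to show $\mathbb Ef_{\hat q}\to0$. Take $j=\ell(t')$, and choose $\zeta>0$ with $\mathcal E_2(V(t'+\zeta))\ge E'-\varepsilon/4$.

Given $(a_0,\dots,a_i,y)$, the signal is Gaussian with covariance $v_i(I+v_i\Lambda)^{-1}\preceq v_0I$. If $t_i\le t'+\zeta$, its trace is at least $N(E'-\varepsilon/4-o(1))$. Anderson's inequality and concentration then allow $\beta_i=e^{-c'N}$, while $\Psi_i-\Psi_j\ge-o(1)$. For the other $i\le m$, we have $\Psi_i-\Psi_j\ge c'$ and take $\beta_i=1$. Apply Theorem 3 with small $\delta$. ∎

## C Proof of Theorem 1

We first show that the extrinsic estimate recovers an ancestor of the signal, and that it does so stably.

**Lemma 2.** Fix $\gamma>0$, and let $r=x^0+z/\sqrt\gamma$ with $z$ an independent standard Gaussian vector. If $r'\approx r$, with any dependence on the other variables, then $h(r',\gamma)\approx a_{\ell(\gamma)}$.

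*Proof.* Use Appendices A and B with $A=I$, $\gamma_w=\gamma$ and $y=r$. Then $\Gamma\equiv\gamma$. By (5), $\Psi$ strictly decreases on $[0,\gamma]$ and strictly increases afterwards. Put $l=\ell(\gamma)$ and

$$\mu_i=\mathbb E[x^0\mid a_0,\dots,a_i,r]=\frac{a_i+\gamma v_ir}{1+\gamma v_i}.$$

By (2), it is enough to prove $g_1(r',\gamma)\approx\mu_l$.

Fix $\eta>0$. The entries of $\mu_i-\mu_l$ are i.i.d. centered Gaussians of variance at most $|v_i-v_l|$. So for small $\zeta>0$, except with probability $e^{-c'N}$,

$$\|\mu_i-\mu_l\|\le\eta\sqrt N/2\quad\text{whenever }|t_i-\gamma|\le2\zeta.\tag{11}$$

*Decoding an ancestor.* Let $j=\ell(\gamma-\zeta)$. Pick any node $b$ at level $l$ with $\chi(b,v_l)\le N(1+\delta)$, and take its ancestor at level $j$. On $\mathcal G_\delta$, the node $a_l$ qualifies. Also on $\mathcal G_\delta$, by (8) and (9), the expected number of qualifying nodes in $\mathcal T_i$, $i<j$, is at most $e^{N(\Psi_l-\Psi_i+\delta)+o(N)}$. This is exponentially small for small $\delta$. Hence some function $\hat\mu$ of $(\mathcal T,r)$ equals $\mu_j$ except with probability $e^{-c'N}$.

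*Posterior tails.* For $u$ in a $\frac12$-net of the unit sphere, let $f_u$ indicate that (11) holds and $u^{\mathsf T}(x^0-\mu_l)>\eta\sqrt N$. Apply Theorem 3 on the levels $l,\dots,L$, with small $\delta$. When $t_i\le\gamma+\zeta$, we can take $\beta_i=e^{-\eta^2N/(8v_0)}$ and have $\Psi_i-\Psi_l\ge-o(1)$. At the other levels, $\Psi_i-\Psi_l\ge c'$. So $\mathbb Ef_{\hat u}\le e^{-c'N}$ for every choice $\hat u(\mathcal T,r)$.

Let $\nu=\pi(\cdot\mid r,\gamma)$, which is the law of $x^0$ given $(\mathcal T,r)$. Put $H_u=\{x:u^{\mathsf T}(x-\hat\mu)>2\eta\sqrt N\}$, and choose $\hat u$ to maximize $\nu(H_u)$. Markov's inequality now gives $\max_u\nu(H_u)\le e^{-c'N}$ w.h.p.

*Perturbing the input.* Since $x^0\sim\mathcal N(0,v_0I)$, w.h.p.

$$\int e^{\|x\|^2/(4v_0)}d\nu\le2^N,\qquad\int\|x-\hat\mu\|^4d\nu\le N^3 .$$

The posterior at $r'$ is $\nu'\propto e^{\varphi}\nu$, with $\varphi(x)=\gamma(r'-r)^{\mathsf T}x$. W.h.p. $2|\varphi(x)|\le o(1)(N+\|x\|^2)$ for all $x$. Jensen's inequality then gives

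$$\|d\nu'/d\nu\|_{L^2(\nu)}\le\int e^{2|\varphi|}d\nu\le e^{o(N)}.$$

By Hölder's inequality, for all $u$ in the net,

$$u^{\mathsf T}(g_1(r',\gamma)-\hat\mu)\le2\eta\sqrt N+e^{o(N)}\nu(H_u)^{1/4}.$$

Together with (11), this gives $\|g_1(r',\gamma)-\mu_l\|\le5\eta\sqrt N$ w.h.p. Since $\eta$ is arbitrary, the lemma follows. ∎

Part (a) of Theorem 1 follows, because the error of $\mu_l$ tends to $V(\gamma)/(1+\gamma V(\gamma))$.

For part (b), we prove $q_k\approx a_{\ell(\gamma_k)}$ by induction. The case $k=0$ is immediate. Put $v=V(\gamma_k)$ and $\gamma=\Gamma(v)$. Substituting $a_{\ell(\gamma_k)}$ for $q_k$ in (3) gives $r_{k+1}\approx x^0+p$, where

$$p=F(a_{\ell(\gamma_k)}-x^0)+F'w,\qquad F=\frac{(1+\gamma v)(I+v\Lambda)^{-1}-I}{\gamma v},\qquad F'=\frac{1+\gamma v}{\gamma}(I+v\Lambda)^{-1}\gamma_wA^{\mathsf T}.$$

The identity $\mathbb E(1+\lambda v)^{-1}=(1+\gamma v)^{-1}$ yields $\operatorname{tr}F=o(N)$ and $\|p\|^2/N\to1/\gamma$. Gaussian second moments give

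$$\mathbb E\sum_{i=1}^{L+1}(\xi_i^{\mathsf T}p)^2\le v_0(\operatorname{tr}F)^2+O(LN)=o(N^2).$$

The $\xi_i/\sqrt N$ are asymptotically orthonormal, so the projection of $p$ on their span is $\approx0$.

Let $O$ be uniform among the orthogonal maps that fix this span pointwise. Given the $\xi_i$, the tree $O\mathcal T$ has the law of $\mathcal T$ and is independent of $Op$. We can therefore write $Op\approx z/\sqrt\gamma$, with $z$ standard Gaussian and independent of $O\mathcal T$ and the $\xi_i$. Apply Lemma 2 to the tree $O\mathcal T$ and the input $Or_{k+1}$, and rotate back. This gives $q_{k+1}\approx a_{\ell(\gamma)}$ and the limiting error $\mathcal E_1(\gamma)$. The noise in a call is $\approx0$ and does not affect the induction. ∎

## D Proof of Theorem 2(a)

The case $t=\infty$ is Lemma 1. Otherwise, choose $s<s'\le t$ with $\Psi(s')-\Psi(s)>c$, and put $j=\ell(s)$ and $m=\ell(s')$. Let $\mathcal S$ be the subtree of $a_{m+1}$. We show that the algorithm does not notice if $\mathcal S$ is removed.

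### D.1 The Weight of the Planted Subtree

The denoising posterior is a mixture over the leaves $b$ of

$$\mathcal N\Big(\frac{b+\gamma v_Lr}{1+\gamma v_L},\frac{v_L}{1+\gamma v_L}I\Big),\quad\text{with weights }\ \omega_{r,\gamma}(b)\propto\exp\Big(-\frac{\gamma\|r-b\|^2}{2(1+\gamma v_L)}\Big).\tag{12}$$

Let $\omega_{r,\gamma}(\mathcal S)$ be the total weight of the leaves in $\mathcal S$. Let $\mathcal Q$ be an $N^{-2}$-net of the ball of radius $e^N$, with $\log|\mathcal Q|=O(N^2)$.

For a node $b$ at level $l$ with parent $a$, define

$$U_r(b)=\mathbb P_z\big(\|r-a-\sqrt{d_l}\,z\|\le\|r-b\|\big),\qquad W_r(b)=\max\{1,\ W_r(a)B_lU_r(b)/N^3\}.$$

Here $z$ is standard Gaussian, and $W_r=1$ at the root. For fixed $r$, the values $U_r$ of the children of a node in an ordinary tree form a Poisson process of intensity $B_l$ on $[0,1]$, independently over nodes. The proof below shows that $W_r$ counts competitors that are closer to $r$.

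**Lemma 3.** W.h.p., for all $r\in\mathcal Q$ and $\gamma\ge0$,

$$\omega_{r,\gamma}(\mathcal S)\le\sum_{b\in\mathcal S}\frac1{W_r(b)},\tag{13}$$

where the sum runs over nodes at all levels. For each $r$, the expectation of this sum given the spine, $y$ and $\mathcal T^m$ is at most $e^{o(N)}\sum_{l>m}1/W_r(a_l)$.

*Proof.* Fix $i\le m$ and $r\in\mathcal Q$. Fix also $\theta_{i+1},\dots,\theta_L\in\{1,\frac12,\frac14,\dots\}$ such that

$$n_l:=\prod_{k=i+1}^l\frac{B_k\theta_k}2\ge\frac{N^3}4\qquad(i<l\le L).$$

Let $X_l$ count the nodes of $\mathcal T_i$ at level $l$ whose paths have $U_r\le\theta_k$ at every level $k>i$. Set $X_i=n_i=1$. Given the earlier levels, and if $X_{l-1}\ge n_{l-1}$, the count $X_l$ is Poisson with mean at least $2n_l$. So $X_l\ge n_l$ except with probability $e^{-N^3/16}$.

Each $\theta_k$ is at least $1/B_{0,L}$, so there are $e^{O(\log^2N)}$ admissible sequences. By a union bound, w.h.p. $X_L\ge n_L$ for all choices of $i$, $r$ and $\theta$. Assume this event.

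If some node of $\mathcal S$ has $W_r=1$, then (13) is trivial. Otherwise, take a leaf $b\in\mathcal S$ with path $b_0,\dots,b_L$. The last node on this path with $W_r=1$ is $a_i$ for some $i\le m$. For $k>i$, round $U_r(b_k)$ down to a power of two $\theta_k$. Then

$$n_l\ge W_r(b_l)(N^3/4)^{l-i}\qquad(l>i).$$

So $\mathcal T_i$ has at least $W_r(b)$ leaves whose values $U_r$ are at most those of $b$ at every level.

Each such leaf is at least as close to $r$ as $b$ is. Indeed, the probability that defines $U_r$ is strictly increasing in $\|r-b\|$ and non-increasing in $\|r-a\|$, so the comparison of distances passes from parents to children. By (12), $\omega_{r,\gamma}(b)\le1/W_r(b)$. This proves (13).

For the second claim, consider the ordinary children of a node $a$ at level $l-1$. The expected sum of their values $1/W_r$ is

$$B_l\int_0^1\min\Big\{1,\frac{N^3}{W_r(a)B_lu}\Big\}\,du\le\frac{N^3(1+\log B_{0,L})}{W_r(a)}\le\frac{N^5}{W_r(a)},$$

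where we used $W_r(a)B_l\le B_{0,L}$. Iterating, $\mathcal T_l$ contributes at most $(L+1)N^{5L}/W_r(a_l)$. Since $L\le\log N$, the prefactor is $e^{o(N)}$. ∎

### D.2 Looking Past the Barrier Does Not Help

The potential may fall again beyond level $m$. The next lemma shows that a call cannot profit from this. Its bound involves $\Psi_m$, however small $\Psi_l$ is.

**Lemma 4.** There is an event $\mathcal H$, determined by the spine and $y$ and holding w.h.p., such that for all $i\le m<l$ and all $r\in\mathbb R^N$,

$$\mathbb E\big[\mathbf 1_{\mathcal H}/W_r(a_l)\ \big|\ a_0,\dots,a_i,y\big]\le e^{-N(\Psi_m-\Psi_i)+o(N)}.$$

*Proof.* Include in $\mathcal H$ the event that all singular values of $[\xi_1,\dots,\xi_L]$ lie within $N^{1/4}$ of $\sqrt N$. Put $\Xi=[\xi_{i+1},\dots,\xi_l]$ and $D_k=B_{i,k}^{-2/N}$. Let $u$ be a unit vector with $r-a_i\in\mathbb Ru$, and let $\varrho$ be its distance from the range of $\Xi$.

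*Step 1: a volume bound.* For $i<k\le l$, the number $U_r(a_k)$ is the standard Gaussian measure of the ball with center $c_k=(r-a_{k-1})/\sqrt{d_k}$ whose boundary passes through $\xi_k$. The center lies in $\operatorname{span}(u,\xi_{i+1},\dots,\xi_{k-1})$. Let $\xi'$ be the projection of $\xi_k$ on this span, and put $\varrho_k=\|\xi_k-\xi'\|$.

The ball contains $\xi'+z$ whenever $\|z\|\le\varrho_k$ and $z^{\mathsf T}(c_k-\xi')\ge0$. By Chebyshev's inequality and symmetry, at least $3/8$ of the ball $\{\|z\|\le\varrho_k\}$ satisfies both this sign condition and $|z^{\mathsf T}\xi'|\le2\sqrt N$. For those points,

$$\|\xi'+z\|^2\le\|\xi_k\|^2+4\sqrt N\le N+O(N^{3/4}).$$

Multiplying volume by density gives $U_r(a_k)\ge e^{-O(N^{3/4})}(\varrho_k/\sqrt N)^N$.

Now compute the volume of the parallelepiped spanned by $u,\xi_{i+1},\dots,\xi_l$, with $u$ taken first and with $u$ taken last. This gives $\prod_k\varrho_k=\varrho\det(\Xi^{\mathsf T}\Xi)^{1/2}$, and so $\prod_kU_r(a_k)\ge e^{-o(N)}\varrho^N$. The recursion for $W_r$ then yields

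$$\frac1{W_r(a_l)}\le e^{o(N)}\phi(\varrho^2),\qquad\phi(D):=\min\{1,(D_l/D)^{N/2}\}.$$

For some unit vector $\theta$, the distance from $\Xi\theta$ to $\mathbb Ru$ is $\varrho\|\Xi\theta\|$. Let $\Theta$ be a $1/N$-net of the unit sphere of $\mathbb R^{l-i}$, of size at most $(3N)^L$. Some $\theta\in\Theta$ and some integer $|k|\le N$ then satisfy $\|\Xi\theta-ku\|^2\le N(\varrho^2+5N^{-1/4})$. Since $D_l\ge1/(1+v_0\sqrt L)$ by (6), we obtain

$$\frac1{W_r(a_l)}\le e^{o(N)}\sum_{\theta\in\Theta}\sum_{|k|\le N}\phi\big(\|\Xi\theta-ku\|^2/N\big).\tag{14}$$

*Step 2: adding noise to pass from level $l$ to level $m$.* Fix $\theta$ and condition on $(a_0,\dots,a_i,y)$. The vector $Z=\Xi\theta$ is Gaussian with covariance

$$I-\tau\Lambda(I+v_i\Lambda)^{-1},\qquad\tau=\Big(\sum_k\theta_k\sqrt{d_k}\Big)^2\le v_i-v_l .$$

Put $\kappa=(v_i-v_m)/(v_i-v_l)$ and $Z'=\sqrt\kappa\,Z+\sqrt{1-\kappa}\,z$, with $z$ an independent standard Gaussian vector. Then

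$$\operatorname{Cov}(Z')\succeq(I+v_m\Lambda)(I+v_i\Lambda)^{-1}.$$

We have $\mathbb P(\chi^2_N\le N-2N^{3/4})\le e^{-\sqrt N}$. So, except with probability $e^{-\sqrt N}$, the density of $Z'$ evaluated at $Z'$ is at most

$$P^*=(2\pi e)^{-N/2}e^{N(J(v_i)-J(v_m))+o(N)}.$$

Call $Z$ *regular* if this exception has probability at most $1/(4N)$ given $Z$. Regularity fails with probability at most $4Ne^{-\sqrt N}$ and does not involve $r$. We complete the definition of $\mathcal H$ by requiring it for all $i,l,\theta$. A union bound shows that $\mathcal H$ holds w.h.p.

Fix a point $z_0$. Suppose that $Z$ is regular and $\|Z-z_0\|^2\le ND$. Given $Z$, Markov's inequality shows that

$$\|Z'-\sqrt\kappa\,z_0\|^2\le(N+1)(1-\kappa+\kappa D)$$

with probability at least $1/(N+1)$. So with probability at least $1/(4N)$, the vector $Z'$ lies in this ball and has density at most $P^*$. Multiplying $P^*$ by the volume of the ball gives

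$$\mathbb P\big(Z\text{ regular},\ \|Z-z_0\|^2\le ND\big)\le(1-\kappa+\kappa D)^{N/2}e^{N(J(v_i)-J(v_m))+o(N)}.\tag{15}$$

*Step 3: concavity.* Interpolate the points $(v_k,D_k)$, $i\le k\le l$, linearly. At an interior point $v_k$, the slopes on the left and on the right are

$$\frac{D_kt_{k+1}}{1+t_{k+1}v_k}\qquad\text{and}\qquad\frac{D_kt_k}{1+t_kv_k}.$$

The first is larger, so the interpolant is concave. Since $D_i=1$ and $v_m=(1-\kappa)v_i+\kappa v_l$, we get

$$1-\kappa+\kappa D_l\le D_m .$$

For $0<\alpha\le1$, apply (15) with $D=D_l\alpha^{-2/N}$. Using $D_m^{N/2}=1/B_{i,m}$ and (6),

$$\mathbb P\big(Z\text{ regular},\ \phi(\|Z-z_0\|^2/N)\ge\alpha\big)\le\frac C\alpha,\qquad C=e^{-N(\Psi_m-\Psi_i)+o(N)}.$$

Integrate $\min\{1,C/\alpha\}$ over $\alpha\in(0,1]$. Each term of (14), restricted to $\mathcal H$, has conditional expectation at most $C(1+|\log C|)=Ce^{o(N)}$. There are $e^{o(N)}$ terms. ∎

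### D.3 Coupling the Two Runs

Run the algorithm once with the prior built from $\mathcal T$ and once with the prior built from $\mathcal T^m$, using the same $y$. W.h.p. both trees have leaves, and all leaves have norm at most $N$.

On this event, (12) and $v_L\ge1/\log N$ have three consequences at any input $(r,\gamma)$:

- The laws of the two samples differ by at most $\omega_{r,\gamma}(\mathcal S)$ in total variation.
- The two means, and the two Jacobians, differ by at most $N^3\omega_{r,\gamma}(\mathcal S)$ in Euclidean and Frobenius norm, respectively.
- Rounding $r$ to the nearest $\hat r\in\mathcal Q$ changes $\omega_{r,\gamma}(\mathcal S)$ by a factor of at most two.

Since $1/\sigma_N=e^{o(N)}$, the two answers to a call differ in total variation by at most $e^{o(N)}\omega_{\hat r,\gamma}(\mathcal S)$.

Couple the runs call by call, and let $\hat r_1,\hat r_2,\dots$ be the rounded inputs of the pruned run. They depend only on $y$, $\mathcal T^m$ and independent randomness. By Lemma 3, the runs differ with probability at most

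$$o(1)+e^{o(N)}\sum_{k\le e^{cN}}\ \sum_{l>m}\mathbb E\big[\mathbf 1_{\mathcal G_\delta\cap\mathcal H}/W_{\hat r_k}(a_l)\big].$$

Apply Theorem 3 with $f_r=\mathbf 1_{\mathcal H}/W_r(a_l)$ and the bounds $\beta_i$ of Lemma 4. For every $i\in[j,m]$,

$$\beta_i\,e^{-N(\Psi_i-\Psi_j)}=e^{-N(\Psi_m-\Psi_j)+o(N)}.$$

So the runs differ with probability at most

$$o(1)+\exp\big(N[c+\delta-\Psi(s')+\Psi(s)]+o(N)\big),$$

which tends to zero for small $\delta$.

Lemma 1 applies to the output of the pruned run. The largest minimizer of $\Psi$ on $[0,s']$ is at most $t^*$, and $\mathcal E_2\circ V$ is decreasing. Hence the error is at least $E^*-\varepsilon$ w.h.p. ∎

## E Proof of Theorem 2(b)

We analyze Algorithm 1 with $n$ fixed and large, at first without the budget. Constants in $O(1/n)$ do not depend on $n$ or $N$.

**Lemma 5.** W.h.p., each $\mathcal L_k$ contains a point $q\approx a_{\ell(s_k)}$.

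*Proof.* This holds for $k=0$. Suppose that $q\in\mathcal L_{k-1}$ is such a point, and put $\gamma=s_k$ and $l=\ell(\gamma)$. Let $r=x^0+z/\sqrt\gamma$ be an auxiliary observation. By Lemma 2, if $\eta_N\to0$ slowly enough, then w.h.p. $r$ lies in

$$\mathcal D=\Big\{r:\ \|h(r,\gamma)-a_l\|^2\le\eta_NN,\quad\|r-a_{\ell(s_{k-1})}\|^2\le N(u_{k-1}+1/\gamma+\eta_N)\Big\}.$$

We bound the volume of $\mathcal D$ from below. In this paragraph, $p$ and $\Psi$ refer to the model $A=I$, $\gamma_w=\gamma$. Given $(\mathcal T,a_0,\dots,a_l)$, the density of $r$ is the average of $p(r\mid b)$ over the leaves below $a_l$. W.h.p. there are at least $B_{l,L}/2$ such leaves. By (9) and Markov's inequality, this density evaluated at $r$ is w.h.p. at most

$$N\sum_{i\ge l}B_{l,i}^{-1}\,p(r\mid a_i)\le\big(2\pi e(u_k+1/\gamma)\big)^{-N/2}e^{o(N)}.$$

The last step uses (8) with $\delta=N^{-1/4}$, and $\Psi_i\ge\Psi_l-o(1)$. The set $\mathcal D$ is determined by $(\mathcal T,a_0,\dots,a_l)$. It follows that w.h.p. its volume is at least $(2\pi e(u_k+1/\gamma))^{N/2}e^{-o(N)}$.

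A trial started from $q$ has density at least $(2\pi e(u_{k-1}+1/\gamma))^{-N/2}e^{-o(N)}$ on $\mathcal D$. It therefore hits $\mathcal D$ with probability at least $e^{-N\rho_k-o(N)}$, and w.h.p. some trial does. The first such trial produces $q'\approx a_l$. This point passes both tests w.h.p., because $\chi(a_l,u_k)/N\to1$ and $\sqrt{\chi(\cdot,u_k)}$ is $u_k^{-1/2}$-Lipschitz. ∎

**Lemma 6.** W.h.p., $|\mathcal L_k|\le e^{N(\Delta(t^*)+O(1/n))}$ for all $k$. If $n$ is large enough, then w.h.p. $g_2(q,u_n)$ has error at most $E^*+\varepsilon$ for every $q\in\mathcal L_n$.

*Proof.* Imagine running the algorithm without the test on $\chi$. By the Riemann sum estimate used in (6), its $k$th list has at most $e^{N(R(s_k)+O(1/n))}$ members, and it contains $\mathcal L_k$. Each member is a function of $\mathcal T$ and independent randomness.

The joint law of these members, the spine and $x^0$ is rotation invariant. To count the members that pass the test, we may thus replace $A$ by $AO$, where $O$ is an independent Haar orthogonal matrix.

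Round the members to a 1-net of the ball of radius $N$. For a net point $q$, define a function of the spine and $x^0$ by

$$f_q=\mathbb P_{O,w}\big(\mathcal G_{1/n}\text{ holds and }\chi(q,u_k)\le N(1+2/n)\big).$$

For fixed $O$, the second condition confines $y$ to an ellipsoid of volume $(2\pi e/\gamma_w)^{N/2}e^{N(J(u_k)+O(1/n))}$. The density bound (8) then gives

$$\mathbb E[f_q\mid a_0,\dots,a_i]\le\min\big\{1,\ e^{N(J(u_k)-J(v_i)+O(1/n))}\big\}.\tag{16}$$

The members do not depend on the measurements, so we can apply the case $A=0$ of Theorem 3, with $j=0$ and $m=L$. Summing over the members,

$$\frac1N\log\mathbb E\big[|\mathcal L_k|\mathbf 1_{\mathcal G_{1/n}}\big]\le\sup_{s\ge0}\min\{R(s_k)-R(s),\ \Psi(s_k)-\Psi(s)\}+O(1/n).\tag{17}$$

For $s\ge s_k$, the first entry of the minimum is at most zero. For $s<s_k$, the second is at most $\Delta(t^*)$. Markov's inequality proves the bound on the lists.

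For the second claim, take $k=n$ and write $v=u_n=V(t^*)$. Add to the event defining $f_q$ the requirement that $g_2(q,v)$ has error above $E^*+3\varepsilon/4$. The slack absorbs the rounding, since $g_2$ is 1-Lipschitz in $q$. With $\tau=\|q-x^0\|^2/N$, averaging over $O$ and $w$ gives

$$\mathbb E\,\chi(q,v)=N+(\tau-v)\operatorname{tr}\big[\Lambda(I+v\Lambda)^{-1}\big],$$

$$\mathbb E\|g_2(q,v)-x^0\|^2=NE^*+(\tau-v)\operatorname{tr}\big[(I+v\Lambda)^{-2}\big]+o(N).$$

The square roots of both quantities have sub-Gaussian fluctuations of scale $O(\sqrt{1+\tau})$. If $\tau\ge v+\varepsilon/2$ and $n$ is large, the test on $\chi$ is passed with exponentially small probability; this uses $\mathbb E\lambda>0$. If $\tau<v+\varepsilon/2$, the error requirement has exponentially small probability. So $f_q\le e^{-c_\varepsilon N}$, where $c_\varepsilon>0$ does not depend on $n$.

We may now replace $1$ by $e^{-c_\varepsilon N}$ in (16). For the number of inaccurate members of $\mathcal L_n$, the right side of (17) becomes

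$$\sup_{s\ge0}\min\{R(t^*)-R(s)-c_\varepsilon,\ \Psi(t^*)-\Psi(s)\}+O(1/n).$$

Choose $\zeta\in(0,t^*)$ with $R(t^*)-R(t^*-\zeta)\le c_\varepsilon/2$. For $s\ge t^*-\zeta$, the first entry is at most $-c_\varepsilon/2$. For $s\le t^*-\zeta$, the second is bounded above by a negative constant, because $t^*$ is the unique minimizer. So the exponent is negative for large $n$, and w.h.p. there is no inaccurate member. ∎

By Lemmas 5 and 6, w.h.p. the final list is nonempty and the output has error at most $E^*+\varepsilon$. The number of calls is w.h.p. at most

$$\exp\Big(N\big[\Delta(t^*)+\max_k\rho_k+O(1/n)\big]\Big).$$

Since $V$ is uniformly continuous on $[0,t^*]$, we have $\max_k\rho_k\to0$ as $n\to\infty$. For large $n$, the budget $e^{cN}$ is therefore not exhausted w.h.p. This completes the proof of Theorem 2. ∎
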